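# Adaptive Economic Model Predictive Control: Sharp Limits on the Transient Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly an adaptive controller can approach the cost of the best reachable steady state. The setting is that of Degner et al. [1]: constrained Lipschitz systems that are linear in $n$ unknown time-varying parameters from a convex set, with a given robust tube and terminal cost. The bounds in [1] certify an excess cost of order $T^{3/4}$ over $T$ steps, relative to the steady-state cost that is reachable for every parameter. We show that, in the worst case over plants with fixed design constants, the optimal excess cost has order
$$\sqrt{TW}+\min\{n^{1/4}\sqrt{TP},\;T^{2/3}P^{1/3}\}.$$
Here $W\le T$ bounds the disturbance energy and $P\in[4,T]$ bounds one plus the path length of the parameters. The lower bound covers all causal controllers, including randomized ones that know the initial parameter. It is matched, without logarithmic factors, by a robustly feasible economic model predictive control (MPC) scheme that does not know $T$, $W$, or $P$. For each large $T$, we also give a plant with two parameters on which the scheme of [1] loses order $T^{2/3}$ under every tuning, while the proposed scheme loses $O(\sqrt T)$.

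## I. Introduction

An economic controller for an uncertain plant must decide when a revised model justifies a new operating point. Changing the operating point has a transient cost, while keeping a poor one causes a loss at every step. If the parameters drift, this decision recurs indefinitely.

Degner et al. [1] address it by combining least-mean squares (LMS) adaptation with an artificial reference, whose cost receives a weight $\beta$. The reference is then optimal for the estimated model up to $O(1/\beta)$, and the transient bound contains a term of order $\beta\sqrt T$. No tuning brings the sum $T/\beta+\beta\sqrt T$ below order $T^{3/4}$. We determine how much of this loss is due to the analysis, how much to the algorithm, and how much is unavoidable.

### Related Work

*Adaptive MPC* with LMS estimation has finite-gain guarantees for stabilization [3] and tracking [4]. Economic costs are treated in [2] for linear systems and in [1] for nonlinear systems. These are upper bounds for particular schemes.

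*Artificial references* with a large fixed weight give approximately optimal average performance for a known model [5]. An online increase of the weight can remove the remaining error [6]. These results do not quantify the price of learning the model.

*Online learning* offers estimators that follow a moving parameter. The Perceptron has dimension-free tracking bounds [11]. Convex body chasing, used for adaptive control in [7], has competitive ratio $O(\sqrt{n\log M})$ for $M$ requests [8], [9]. The dimension dependence of dynamic regret for exp-concave losses is known up to logarithms [10]. Our estimator belongs to this line of work. We treat it as a tool and prove its bound directly, since we need a version without logarithms.

*Bandit lower bounds* include the rate $T^{2/3}$, up to logarithms, for switching costs and adversarial losses [12]. There are also sharp rates for noise-free drifting arms with unknown optimal value [13], and bounds for reaching a known threshold under noise [14]. In our hard instances the measurements are exact, and the optimal steady-state cost is known and the same for all parameters. The difficulty comes from parity constraints on an expander graph, a device from proof and query complexity [15], [16].

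### Contribution

Under the assumptions of [1], we establish the following results.

- Every controller incurs, on some plant, an average excess cost of order $\sigma+\min\{n^{1/4}\nu^{1/2},\nu^{1/3}\}$ over any horizon $T\ge3/\nu$. Here $\sigma\le1$ bounds the disturbances and $\nu\le1$ bounds the parameter change per step (Theorem 1).
- A self-tuning MPC scheme attains this order (Theorem 2, Corollary 1). It also removes the tolerance $\varepsilon$ from the asymptotic guarantee of [1] (Corollary 2).
- For bounded energy and path length, the best worst-case rate obtainable by tuning the scheme of [1] is $T^{2/3}$, even for $n=2$ (Theorem 3).

*Outline.* Section II fixes the setting, Section III describes the controller, and Section IV states the results. The hard plants are constructed in Section V, and Section VI concludes. The appendices contain the proofs.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(t)_+=\max\{t,0\}$. The Euclidean projection onto $\Theta$ is $\operatorname{proj}_\Theta$. The set $\mathbb I_{[a,b]}$ consists of the integers in $[a,b]$.

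## II. Problem Setup and Preliminaries

We recall the system class (Section II-A) and the robust MPC framework (Section II-B), and then define the performance measure (Section II-C).

### A. Problem Setup

Consider
$$x_{k+1}=f(x_k,u_k,\theta_k)+w_k,\qquad f(x,u,\theta)=f_0(x,u)+G(x,u)\theta. \tag{1}$$
The state is measured, $\theta_k\in\Theta\subset\mathbb R^n$ is unknown, and $w_k=E(x_k,u_k)d_k$ with $d_k\in\mathbb D$. The stage cost is $\ell$, and $\bar\theta\in\Theta$ is a nominal parameter. A *controller* is any causal, possibly randomized rule that keeps $(x_k,u_k)$ in a constraint set $\mathbb Z$.

**Assumption 1 (Setting of [1, Assumptions 1–5]).**

(a) The sets $\mathbb Z,\mathbb D,\Theta$ are known and compact, $0\in\mathbb D$, and $\Theta$ is convex.

(b) There are a feedback $\kappa$ with $\kappa(z,z,v)=v$ and a set-valued map $\Phi$ with the following property. If $x,z\in\mathbb X$, $u=\kappa(x,z,v)$, and $(x,u),(z,v)\in\mathbb Z$, then all successors of $(x,u)$ under (1) lie in $\Phi(\mathbb X,z,v)$.

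(c) The dynamics, $\ell$, and $\kappa$ are Lipschitz on a compact convex set $\mathbb Z_x\times\mathbb Z_u\supseteq\mathbb Z$.

(d) A Lipschitz map $h(v,\theta)$ gives a fixed point of $x\mapsto f(x,\kappa_v(x),\theta)$, where $\kappa_v(x):=\kappa(x,h(v,\bar\theta),v)$. The stage cost at this steady state is denoted by $\ell^{\rm s}(v,\theta)$.

(e) A Lipschitz terminal cost satisfies, on $\mathbb Z_x\times\mathbb Z_u\times\Theta$,
$$\ell_{\rm f}(f(x,\kappa_v(x),\theta),v,\theta)-\ell_{\rm f}(x,v,\theta)\le\ell^{\rm s}(v,\theta)-\ell(x,\kappa_v(x)).$$

As in [1], the Lipschitz bounds are understood to cover the steady states, and the minima in the MPC problems are taken to be attained. After rescaling $\theta$ and $x$, we may and do assume
$$\operatorname{diam}\Theta\le1,\qquad \|G(x,u)\|\le1,\qquad \|E(x,u)d\|\le1\quad\text{on }\mathbb Z\times\mathbb D. \tag{2}$$

### B. Robust MPC Framework

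Fix a horizon $N\ge1$. A *plan* is a sequence $\pi=(z_j,v_j,\mathbb X_j)_{j=0}^N$ with $z_0\in\mathbb X_0$ and $z_N=h(v_N,\bar\theta)$ that satisfies, for $j\in\mathbb I_{[0,N]}$,
$$z_{j+1}=f(z_j,v_j,\bar\theta),\qquad \Phi(\mathbb X_j,z_j,v_j)\subseteq\mathbb X_{j+1},\qquad (x,\kappa(x,z_j,v_j))\in\mathbb Z\quad\forall x\in\mathbb X_j.$$
Here $z_{N+1}:=z_N$ and $\mathbb X_{N+1}:=\mathbb X_N$. Let $\Pi(x)$ be the set of plans with $x\in\mathbb X_0$. We assume throughout that $\Pi(x_0)\ne\emptyset$. The *shifted plan* $\pi^+$ drops the first entry of $\pi$ and repeats the last one.

The certainty-equivalent cost of $\pi\in\Pi(x)$ is
$$J(x,\theta,\pi)=\sum_{j=0}^{N-1}\ell(\hat x_j,\hat u_j)+\ell_{\rm f}(\hat x_N,v_N,\theta),$$
where $\hat x_0=x$, $\hat u_j=\kappa(\hat x_j,z_j,v_j)$, and $\hat x_{j+1}=f(\hat x_j,\hat u_j,\theta)$. Two *design constants* enter our bounds: the range $\eta:=\sup J-\inf J$, and a uniform Lipschitz constant $L_J$ of $J(\cdot,\theta,\pi)$ on $\mathbb X_0$.

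The next lemma isolates the standard candidate argument, which is also used in [1].

**Lemma 1 (Shifted plan).** *Under Assumption 1, $\eta$ and $L_J$ are finite. Let $\pi\in\Pi(x)$, $u=\kappa(x,z_0,v_0)$, and let $x^+$ be any successor of $(x,u)$ under (1). Then $(x,u)\in\mathbb Z$, $\pi^+\in\Pi(x^+)$, and for every $\theta\in\Theta$,*
$$J(x^+,\theta,\pi^+)\le J(x,\theta,\pi)-\ell(x,u)+\ell^{\rm s}(v_N,\theta)+L_J\|x^+-f(x,u,\theta)\|. \tag{3}$$

*Proof.* See Appendix B.

For an estimate $\hat\theta_k\in\Theta$, define the prediction error $e_k:=x_{k+1}-f(x_k,u_k,\hat\theta_k)$, and write $G_k:=G(x_k,u_k)$. By (2), $\|e_k\|\le2$.

The *LMS scheme* of [1] uses the update
$$\hat\theta_{k+1}=\operatorname{proj}_\Theta(\hat\theta_k+\mu G_k^\top e_k),\qquad \mu\in(0,1].$$
It minimizes $J(x_k,\hat\theta_k,\pi)+\beta\ell^{\rm s}(v_N,\hat\theta_k)$ over $\pi\in\Pi(x_k)$. For $k\ge1$, the value $\ell^{\rm s}(v_N,\hat\theta_k)$ may not exceed that of the shifted previous plan.

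### C. Performance Measure

The best reachable steady-state cost and its worst-case value are
$$\underline\ell(x,\theta):=\min_{\pi\in\Pi(x)}\ell^{\rm s}(v_N,\theta),\qquad \bar\lambda:=\sup\{\underline\ell(x,\theta):\ \theta\in\Theta,\ \Pi(x)\neq\emptyset\}.$$
The benchmark in [1, Corollary 2] is $\underline\ell(x_k,\hat\theta_k)$, which depends on the controller's own estimate. To compare arbitrary controllers, we use the *excess cost*
$$R_T:=\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\bar\lambda\big].$$
A lower bound on $R_T$ also holds relative to $\underline\ell(x_k,\hat\theta_k)$ for every estimator with values in $\Theta$, and relative to $\underline\ell(x_k,\theta_k)$.

Finally, define
$$W_T:=\sum_{k=0}^{T-1}\|w_k\|^2,\qquad P_T:=1+\sum_{k=0}^{T-2}\|\theta_{k+1}-\theta_k\|,$$
$$\Gamma_n(T,W,P):=\sqrt{TW}+\min\{n^{1/4}\sqrt{TP},\ T^{2/3}P^{1/3}\}.$$
Let $\mathcal P_n$ be the class of plants, with their MPC ingredients, that have at most $n$ parameters and satisfy Assumption 1, (2), $\eta\le7$, and $L_J\le1$. Every design meets the last two conditions after its costs are scaled.

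## III. Proposed MPC Design

The controller freezes its model until the data contradict it. Each revision then costs a bounded transient, so the estimator should need few revisions. We describe the estimator first (Section III-A) and the MPC scheme second (Section III-B).

### A. Parameter Estimation

Fix a margin $\gamma>0$. In round $i=1,2,\dots$, the estimator outputs $\hat\theta^i\in\Theta$ and receives a vector $g_i$ with $\|g_i\|\le1$. Define
$$H_i(\theta):=\big(1-g_i^\top(\theta-\hat\theta^i)/\gamma\big)_+.$$

If $\gamma\sqrt n>1$, we use the projected Perceptron:
$$\hat\theta^1=\bar\theta,\qquad \hat\theta^{i+1}=\operatorname{proj}_\Theta(\hat\theta^i+\gamma g_i).$$

If $\gamma\sqrt n\le1$, put $s=\gamma/12$ and $\omega=6\sqrt n$, and define on $\mathbb R^n$
$$\begin{aligned}
\Lambda_i(\xi)&=12H_i(s\xi)+\operatorname{dist}(\xi,\Theta/s),\\
U_1(\xi)&=\omega\|\xi-\bar\theta/s\|,\\
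U_{i+1}(\xi)&=\min_\zeta\{U_i(\zeta)+\Lambda_i(\zeta)+\omega\|\xi-\zeta\|\},\\
F_i(\xi)&=\min_\zeta\{U_i(\zeta)+\tfrac12\|\xi-\zeta\|^2\}.
\end{aligned}$$
The estimate is $\hat\theta^i=\operatorname{proj}_\Theta(sc_i)$, where $c_i$ is the mean of the density proportional to $e^{-F_i}$.

The function $U_i$ is the work function of [8], [9], and $F_i$ is its Moreau envelope. Taking the mean follows the classical center-of-gravity method. The distance term is the constraint reduction of [17].

**Proposition 1 (Number of revisions).** *Let $\Theta$ be compact and convex with diameter at most one. For every $M\ge1$ and $\vartheta_1,\dots,\vartheta_M\in\Theta$,*
$$M\le60\sum_{i=1}^MH_i(\vartheta_i)+\frac{363}{\gamma}\min\Big\{\sqrt n,\frac1\gamma\Big\}\Big(1+\sum_{i=1}^{M-1}\|\vartheta_{i+1}-\vartheta_i\|\Big).$$

*Proof.* See Appendix B.

### B. MPC Design

Time is divided into *episodes*. At the first step $t$ of an episode, we take the estimator's current output $\hat\theta$. Throughout the episode, we keep $\hat\theta_k=\hat\theta$ and $\lambda_k=\underline\ell(x_t,\hat\theta)$. At each step we solve
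$$\min_{\pi\in\Pi(x_k)}J(x_k,\hat\theta_k,\pi)\quad\text{s.t.}\quad\ell^{\rm s}(v_N,\hat\theta_k)\le\lambda_k \tag{4}$$
and apply $u_k=\kappa(x_k,z_0,v_0)$.

As in dead-zone adaptation [18], small errors are ignored. Let $A$ be the set of steps of the current episode with $\|e_k\|>2\gamma$. The episode is *complete* as soon as $\sum_{k\in A}\|e_k\|\ge1$. The estimator then receives
$$g=\frac1{|A|}\sum_{k\in A}G_k^\top\frac{e_k}{\|e_k\|}. \tag{5}$$
A doubling rule selects the margin.

**Algorithm 1 (Episodic adaptive economic MPC).** Set $B=\tau=1$ and repeat the following *epoch*.

1. Set $\gamma=B/\tau$ and restart the estimator with this margin.
2. Run episodes with (4) and (5) until $B$ episodes are complete or $\tau$ steps have elapsed. An unfinished episode ends with the epoch.
3. Call the epoch *saturated* if $B$ episodes were completed. If it is not saturated, replace $\tau$ by $4\tau$.
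4. Replace $B$ by $2B$.

## IV. Theoretical Analysis

We begin with the limit that applies to all controllers (Section IV-A) and show that Algorithm 1 attains it (Section IV-B). We then turn to the LMS scheme (Section IV-C) and discuss the results (Section IV-D). All proofs are in Appendix A.

### A. Fundamental Limit

**Theorem 1 (Lower bound for all controllers).** *For every $n\ge1$ and $\nu\in(0,1]$, there is a plant in $\mathcal P_n$ with at most ten states, three inputs, and $\underline\ell\equiv0$ that has the following property. For each $\sigma\in[0,1]$, there is a distribution over parameter and disturbance sequences with*
$$\theta_0=0,\qquad\|\theta_{k+1}-\theta_k\|\le\nu,\qquad\|w_k\|\le\sigma,$$
*under which every controller satisfies*
$$\mathbb E[R_T]\ge\frac T{4800}\Big(\sigma+\min\{n^{1/4}\nu^{1/2},\ \nu^{1/3}\}\Big)\qquad\forall\,T\ge3/\nu. \tag{6}$$

The sequences are drawn in advance and do not react to the controller. The controller may know the plant, the distribution, and $T$. Since $\underline\ell\equiv0$, the estimated, true, and worst-case benchmarks coincide on these plants.

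### B. Matching Performance Guarantee

**Theorem 2 (Transient upper bound).** *Let Assumption 1 and (2) hold. Then Algorithm 1 is feasible at all times and keeps $(x_k,u_k)\in\mathbb Z$. For all sequences $\theta_k\in\Theta$, $d_k\in\mathbb D$, and all $T\ge1$,*
$$R_T\le\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\lambda_k\big]\le240\,(\eta+5L_J)\,\Gamma_n(T,W_T,P_T). \tag{7}$$

The level $\lambda_k$ is the benchmark of [1], evaluated at the start of the current episode. If the set of reachable setpoints does not depend on the state, then $\lambda_k=\underline\ell(x_k,\hat\theta_k)$ at every step.

**Corollary 1 (Minimax excess cost).** *There are universal constants $c,C>0$ such that, for $n\ge1$, $0\le W\le T$, and $4\le P\le T$,*
$$c\,\Gamma_n(T,W,P)\le\sup_{\mathcal P_n}\ \inf_{\rm controllers}\ \sup_{W_T\le W,\ P_T\le P}\mathbb E[R_T]\le C\,\Gamma_n(T,W,P).$$

**Corollary 2 (Average performance without tolerance).** *Under the conditions of Theorem 2, suppose that $W_T/T\to0$ and $P_T/T\to0$. Then*
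$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x_k,u_k)\le\limsup_{k\to\infty}\underline\ell(x_k,\hat\theta_k).$$

The corresponding result in [1] has an additional $\varepsilon>0$ and assumes that $W_T$ and $P_T$ are bounded.

### C. Limit of LMS Adaptation

**Theorem 3 (Best tuning of the LMS scheme).**

*(i) Let Assumption 1 and (2) hold, let $1\le P\le T$, and choose $\mu=1/\beta=(P/T)^{1/3}$. Whenever $P_T\le P$, the LMS scheme satisfies*
$$R_T\le C\big(\sqrt{TW_T}+T^{2/3}P^{1/3}\big).$$
*The constant $C$ depends only on the ranges and Lipschitz constants of $J$ and $\ell^{\rm s}$.*

*(ii) For every $T\ge14$, there are a plant in $\mathcal P_2$, a constant parameter, and an initial estimate for which the LMS scheme has $R_T\ge T^{2/3}/6$ without disturbances. This holds for every horizon $N\ge1$ and all gains $\mu_k\in(0,1]$ and weights $\beta_k\ge0$, even if they are chosen online.*

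On the plants in (ii), Algorithm 1 with $N=1$ has $R_T=O(\sqrt T)$ with a universal constant.

### D. Discussion

*a) Sources of the loss.* Suppose that energy and path length are bounded. A smaller gain and a sharper analysis improve the rate of [1] from $T^{3/4}$ to $T^{2/3}$. No guarantee that is uniform in $n$ can be better. For fixed $n$ the optimal rate is $\sqrt T$, and tuning the LMS scheme does not reach it.

*b) The weight of the artificial reference.* In [1], an accuracy $\varepsilon$ multiplies the transient bound by a factor of order $1/\varepsilon$. The best possible factor that is uniform in $n$ has order $1/\sqrt\varepsilon$.

To see this, let $\varepsilon\le1/9600$. Suppose that $R_T\le\varepsilon T+C_\varepsilon\sqrt{TP_T}+O(1)$ can be guaranteed on every $\mathcal P_n$ in the absence of disturbances. Apply (6) with $\sigma=0$, $\nu=(9600\varepsilon)^3$, and $n\ge\nu^{-2/3}$, and let $T\to\infty$. This gives $C_\varepsilon\ge9600^{-3/2}\varepsilon^{-1/2}$. Conversely, (7) and $T^{2/3}P^{1/3}\le\varepsilon T+\sqrt{TP/\varepsilon}$ attain this order.

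*c) Scope.* The lower bounds are worst-case statements. The plant depends on $(n,\nu)$ in Theorem 1 and on $T$ in Theorem 3(ii). These plants are Lipschitz, and uniform bounds on higher derivatives might allow better rates. Corollary 1 does not cover $P<4$. We have not optimized the numerical constants or analyzed the effort of computing the means $c_i$.

## V. Worst-Case Examples

Both lower bounds use a production plant that must shut down to change its recipe (Section V-A). We specialize it for Theorem 1 in Section V-B and for Theorem 3 in Section V-C.

### A. System Description

A *changeover plant* is specified by the following data:

- an integer $m\ge1$ and a finite set of recipes $\mathcal R\subset[0,1]^2$ with pairwise distances at least $1/m$;
- matrices $S_r$, $r\in\mathcal R$, with $n_y\le8$ rows and $\|S_r\|\le1$;
- a compact convex set $\Theta\ni0$ of diameter at most one, on which $\|S_r\theta\|\le1/m$;
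- a 1-Lipschitz function $\varphi:\mathbb R^{n_y}\to\mathbb R$ with $\varphi(0)=0$.

The state is $x=(r,y)$. The input $u=(q,a)$ consists of the next recipe and a shutdown indicator. With $S(q):=\sum_{r\in\mathcal R}(1-2m\|q-r\|)_+S_r$, the dynamics and cost are
$$r^+=q,\qquad y^+=S(q)\theta+d,\qquad\|d\|\le1,\qquad\ell(x,u)=a+\varphi(y).$$
The constraints are
$$r,q\in\mathcal R,\qquad\|y\|\le2,\qquad a\in\{0,1\},\qquad a=1\ \text{ if }q\ne r.$$
The plant starts at some recipe with $y_0=0$. We use $\bar\theta=0$ and
$$\kappa(x,z,v)=v,\quad\Phi(\mathbb X,z,(q,a))=\{q\}\times\{\|y\|\le2\},\quad h((q,a),\theta)=(q,S(q)\theta),\quad\ell_{\rm f}=\varphi(y).$$

**Lemma 2 (Admissibility).** *Every changeover plant satisfies Assumption 1, with universal Lipschitz constants, and (2). For every $N\ge1$, we have $\underline\ell(x,\theta)=\min_r\varphi(S_r\theta)$. For $N=1$, we have $\eta\le7$ and may take $L_J=1$.*

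*Proof.* See Appendix B.

### B. A Plant with a Hidden Optimal Recipe

It is not enough to give each recipe its own cost parameter and make one recipe good. The convex set $\Theta$ would contain the average of these instances. No recipe is good for that average, so $\bar\lambda$ would increase. We use a parity argument to ensure that a good recipe exists on an entire box.

Let
$$\varphi(y):=\operatorname{dist}\Big(y,\Big\{y':\prod\nolimits_j[y']_j\ge0\Big\}\Big).$$
Thus $\varphi(y)=\min_j|[y]_j|$ if the product of the entries is negative, and $\varphi(y)=0$ otherwise.

Let $m\ge7$ be odd. The Margulis–Gabber–Galil graph is an 8-regular multigraph on $m^2$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ [19, Theorem 8.2]. By [19, Theorem 2.4], every nonempty set $V$ of at most $m^2/2$ vertices therefore satisfies
$$\#\{\text{edges leaving }V\}\ge\tfrac{8-5\sqrt2}2|V|>\tfrac25|V|. \tag{8}$$
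Identify the vertices with the grid $\mathcal R=\{0,\frac1m,\dots,\frac{m-1}m\}^2$. Assign one parameter to each of the $4m^2$ edges, and set
$$\Theta=\Big[-\frac1{4m},\frac1{4m}\Big]^{4m^2},\qquad K=\Big\lfloor\frac{m^2}{40}\Big\rfloor.$$
Let $2S_r\theta\in\mathbb R^8$ list the parameters of the edges at $r$, with loops listed twice. Then $\operatorname{diam}\Theta=1$, $\|S_r\|\le1/\sqrt2$, and $\|S_r\theta\|\le1/m$ on $\Theta$.

For $m=1$, use two recipes at distance one, $S_r=\pm\frac12$, $\Theta=[-\frac14,\frac14]$, and $K=1$. In both cases $K\ge m^2/80$.

For a sign vector $b$ of the same dimension as $\theta$, a *search* inspects $K$ distinct recipes in turn. Inspecting $r$ reveals $S_rb$, and each choice is a function of the earlier answers.

**Lemma 3 (Hidden recipe).**

*(i) For every $\theta\in\Theta$, some recipe has $\varphi(S_r\theta)=0$.*

*(ii) There is a random sign vector $b$ for which exactly one recipe $r^*$ has $\varphi(S_{r^*}b)=0$ and all others have $\varphi(S_rb)=\frac12$. Every search misses $r^*$ with probability at least $\frac12$.*

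*Proof.* See Appendix B.

**Remark 1 (Convex constraints).** Bound (6) also holds with a convex set $\mathbb Z$ and larger universal design constants, if we allow $O(1+\log n)$ states and inputs. Place the recipes at distinct vertices of a unit cube and let $r,q$ range over the cube. Drop the input $a$, and use
$$S(q)=\sum_{r'\in\mathcal R}(1-2\|q-r'\|)_+S_{r'},\qquad\ell_{\rm f}=\varphi(y)+\min\{1,\|q-r\|\},\qquad\ell=\ell_{\rm f}+4\epsilon(q),$$
where $\epsilon(q)=\min\{1,\operatorname{dist}(q,\mathcal R)\}$. Assumption 1 and $\underline\ell\equiv0$ follow as before.

Let $d=0$ and round each $q_k$ to a nearest recipe $\tilde q_k$. The new plant's output is a known multiple of $S_{\tilde q_k}\theta_k$, so rounding defines a controller for the changeover plant. Its cumulative cost is no larger, because
$$\varphi(S_{\tilde q_k}\theta_k)\le\varphi(y_{k+1})+2\epsilon(q_k),\qquad\mathbf 1_{\tilde q_k\ne\tilde q_{k-1}}\le\min\{1,\|q_k-q_{k-1}\|\}+\epsilon(q_k)+\epsilon(q_{k-1}).$$
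The disturbance part of the proof of Theorem 1 is unchanged.

### C. A Plant on Which LMS Adaptation Is Slow

For $T\ge14$, put $\alpha=(2T)^{-1/3}\le\frac13$ and $c=\sqrt{1-\alpha^2}$. Take $m=1$, three recipes labelled $1,2,3$ at corners of the unit square, $\varphi(y)=y$, and
$$S_1=(c,\alpha),\qquad S_2=(-c,\alpha),\qquad S_3=(0,-\alpha),\qquad\Theta=[-\tfrac14,\tfrac14]^2.$$
Since $S_1+S_2+2S_3=0$ and $0\in\Theta$, we have $\bar\lambda=0$.

The true parameter is $\theta=(0,\frac14)^\top$, the initial estimate is $\hat\theta_0=(0,-\frac14)^\top$, and the initial recipe is 1. Only recipe 3 is good. However, LMS attributes a poor result of recipe 1 or 2 mostly to the first parameter, which makes the other of these two recipes look attractive.

## VI. Conclusion

For the system class of [1], with fixed design constants, $W\le T$, and $4\le P\le T$, the worst-case excess cost has order $\Gamma_n(T,W,P)$. Its drift term grows like $n^{1/4}$ until it reaches the dimension-free value $T^{2/3}P^{1/3}$. Retuned LMS adaptation attains the dimension-free value, and episodic model updates attain the optimal order in every dimension. Whether uniformly smooth plants admit better rates remains open.

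## Appendix

Appendix A proves the results of Section IV. Appendix B proves Lemmas 1–3 and Proposition 1.

### A. Proofs of the Main Results

#### 1) Proof of Theorem 1

We choose the plant, bound the cost of drift block by block, and then add disturbances.

*Choice of the plant.* Let $\bar m=\min\{\sqrt n,\nu^{-1/3}\}\ge1$. If $\bar m<14$, set $m=1$. Otherwise, let $m\ge7$ be the largest odd integer not exceeding $\bar m/2$. In both cases $\bar m/14\le m\le\bar m$, and the plant of Section V-B has at most $n$ parameters.

With $N=1$, Lemmas 2 and 3(i) show that it belongs to $\mathcal P_n$ and has $\underline\ell\equiv0$. All its stage costs are nonnegative.

*Parameter sequence.* Set
$$L=\big\lfloor\sqrt{m^3/\nu}\big\rfloor,\qquad\delta=\frac{\nu L}{4m}.$$
Since $1\le m^3\le1/\nu$, we have $1\le L\le1/\nu$ and $L\ge\frac12\sqrt{m^3/\nu}$. Hence
$$\delta\le\frac1{4m},\qquad\frac{L\delta}2=\frac{\nu L^2}{8m}\ge\frac{m^2}{32}. \tag{9}$$
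Let $b^0=0$, and let $b^1,b^2,\dots$ be independent copies of the vector in Lemma 3(ii). Block $i\ge1$ consists of the steps $k=2L(i-1)+j$ with $j\in\mathbb I_{[0,2L-1]}$. On this block, set $d_k=0$ and
$$\theta_k=\delta\big(b^{i-1}+\min\{j/L,1\}(b^i-b^{i-1})\big).$$
Then $\theta_k\in\Theta$ and $\theta_0=0$. Each step has length at most $4m\delta/L=\nu$.

*Cost of a block.* Let $C_i$ be the sum of $a_k+\varphi(y_{k+1})$ over block $i$. Condition on the controller's random seed and on $b^1,\dots,b^{i-1}$. The observations in the block depend on $b^i$ only through $S_rb^i$, for the recipes $r$ already applied in the block. The first $K$ distinct recipes applied therefore form a search, which we complete arbitrarily if fewer are used.

With probability at least $\frac12$, this search misses $r^*$. On that event there are two cases.

- More than $K$ recipes are applied in the block. Then at least $K$ shutdowns occur, so $C_i\ge K$.
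- At most $K$ recipes are applied, so $r^*$ is not among them. During the last $L$ steps we have $\theta_k=\delta b^i$ and $\varphi(y_{k+1})=\delta/2$. Hence $C_i\ge L\delta/2$.

By (9) and $K\ge m^2/80$, we obtain $\mathbb E[C_i]\ge m^2/160$.

*Summation.* Let $T\ge3/\nu$, so that $T\ge3L$. Then $I:=\lfloor(T-1)/(2L)\rfloor\ge1$ and $4LI\ge2L(I+1)\ge T$. Since $R_T\ge\sum_{i=1}^IC_i$,
$$\mathbb E[R_T]\ge\frac{Tm^2}{640L}\ge\frac{T\sqrt{m\nu}}{640}\ge\frac{T\sqrt{\bar m\nu}}{2400}=\frac T{2400}\min\{n^{1/4}\nu^{1/2},\nu^{1/3}\}.$$

*Disturbances.* Now let $\theta_k\equiv0$. Let $d_k$ be a constant vector whose entries have modulus $\sigma/\sqrt{n_y}$ and, if $\sigma>0$, negative product. Every controller then has
$$R_T\ge(T-1)\sigma/\sqrt8\ge T\sigma/5,$$
because $T\ge3$. Choosing between the two scenarios with a fair coin yields (6). ∎

#### 2) Proof of Theorem 2

Lemma 1 shows inductively that $\Pi(x_k)\neq\emptyset$ and $(x_k,u_k)\in\mathbb Z$. At the start of an episode, (4) is feasible by the definition of $\lambda_k$. At later steps, the shifted plan is feasible. The first inequality in (7) follows from $\lambda_k\le\bar\lambda$.

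*Cost of an epoch.* Within an episode, the model is fixed. We telescope (3) and use optimality in (4). For any initial part of the episode, this gives
$$\sum_k[\ell(x_k,u_k)-\lambda_k]\le\eta+L_J\sum_k\|e_k\|.$$
The errors with $k\in A$ sum to at most 3, and each other error is at most $2\gamma$. An epoch has at most $B$ episodes and at most $\tau$ steps. Any initial part of it therefore contributes at most
$$B(\eta+3L_J)+2\gamma\tau L_J=B(\eta+5L_J).$$
From now on, let $(B,\tau)$ belong to the epoch containing step $T-1$. Since the budgets double,
$$\sum_{k=0}^{T-1}[\ell(x_k,u_k)-\lambda_k]\le2B(\eta+5L_J). \tag{10}$$
Moreover, $\tau\le4T$. Indeed, if $\tau>1$, then an earlier epoch lasted $\tau/4$ steps.

*Loss of the true parameter.* Consider a complete episode $i$. Let $\vartheta_i$ be the true parameter at its first step. Let $V^i$ and $W^i$ be the parameter path length and the disturbance energy within the episode. Write $\bar e$ and $\bar w$ for the averages of $\|e_k\|$ and $\|w_k\|$ over $A$. Then
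$$\bar e>2\gamma,\qquad|A|\,\bar e\ge1,\qquad\bar w^2\le W^i/|A|.$$
We have
$$e_k=G_k(\vartheta_i-\hat\theta^i)+G_k(\theta_k-\vartheta_i)+w_k.$$
Take the inner product with $e_k/\|e_k\|$ and average over $A$. By (5), this gives $g_i^\top(\vartheta_i-\hat\theta^i)\ge\bar e-V^i-\bar w$. Consequently,
$$\gamma H_i(\vartheta_i)\le V^i+(\bar w-\bar e/2)_+\le V^i+\frac{\bar w^2}{2\bar e}\le V^i+\frac{W^i}2. \tag{11}$$

*Growth of the budget.* Abbreviate $\Gamma=\Gamma_n(T,W_T,P_T)$, and note that $\Gamma\ge\sqrt T$. The ratio $B/\sqrt\tau$ starts at one. It doubles after a saturated epoch and is otherwise unchanged. If no earlier epoch was saturated, then $B=\sqrt\tau\le2\Gamma$.

Otherwise, let $(B',\tau',\gamma')$ belong to the last earlier saturated epoch, and put $\varrho=B'/\sqrt{\tau'}$. Then $B=2\varrho\sqrt\tau$. Some error in that epoch exceeded $2\gamma'$, so $\gamma'<1$ and $\min\{\sqrt n,1/\gamma'\}\ge1$. Proposition 1 with $M=B'$, together with (11), yields
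$$\varrho^2=B'\gamma'\le30W_T+423P_T\min\{\sqrt n,1/\gamma'\}.$$
Also, $1/\gamma'=\sqrt{\tau'}/\varrho\le2\sqrt T/\varrho$. Hence either $\varrho^2\le60W_T$, or both
$$\varrho^2\le846P_T\sqrt n\qquad\text{and}\qquad\varrho^3\le1692P_T\sqrt T.$$
In either case $\varrho\sqrt T\le30\Gamma$. Thus $B\le4\varrho\sqrt T\le120\Gamma$, and (10) gives (7). ∎

#### 3) Proof of Corollaries 1 and 2

The upper bound in Corollary 1 follows from Theorem 2. For the lower bound, apply Theorem 1 with $\sigma=\sqrt{W/T}$ and $\nu=(P-1)/T$. Then $T\ge3/\nu$ and $\nu\ge3P/(4T)$. All sequences used there satisfy $W_T\le W$ and $P_T\le P$.

For Corollary 2, divide (7) by $T$. The right-hand side tends to zero, so the limit superior of the average cost is at most $\limsup_k\lambda_k$. Every episode is finite. Hence $\lambda_k=\underline\ell(x_t,\hat\theta_t)$ for episode starts $t=t(k)\to\infty$, and the claim follows. ∎

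#### 4) Proof of Theorem 3

*Part (i).* We follow the proof of [1, Theorem 1], but retain the estimate $\|\hat\theta_{k+1}-\hat\theta_k\|\le\mu\|e_k\|$.

Let $\mathcal J_k$ be the optimal value at time $k$. Let $L_\theta$ be a Lipschitz constant of both $J$ and $\ell^{\rm s}$ in $\theta$. A plan attaining $\underline\ell(x_k,\hat\theta_k)$ is feasible. Comparing with it shows that the optimal plan satisfies $\ell^{\rm s}(v_N,\hat\theta_k)\le\bar\lambda+\eta/\beta$. Lemma 1 then gives
$$\mathcal J_{k+1}-\mathcal J_k\le-\ell(x_k,u_k)+\bar\lambda+\eta/\beta+\big(L_J+(1+\beta)\mu L_\theta\big)\|e_k\|,$$
where $(1+\beta)\mu\le2$.

Under (2), [1, Proposition 1] gives $\sum_{k<T}\|e_k-w_k\|^2\le W_T+2P_T/\mu$. By the Cauchy–Schwarz inequality,
$$\sum_{k<T}\|e_k\|\le2\sqrt{TW_T}+\sqrt{2TP/\mu}.$$
Finally, $\mathcal J_0-\mathcal J_T=O(\beta)$. Each of $\beta$, $T/\beta$, and $\sqrt{TP/\mu}$ is at most $T^{2/3}P^{1/3}$. Summing over $k$ proves the claim.

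*Part (ii).* Use the plant of Section V-C. The MPC objective equals
$$y_k+\sum_{j=0}^{N-1}\big(a_j+S_{q_j}\hat\theta_k\big)+\beta_k\big(a_N+S_{q_N}\hat\theta_k\big).$$
Suppose that the current recipe is 1 or 2 and that $[\hat\theta_k]_2<0$. Then
$$S_3\hat\theta_k>0>\min\{S_1\hat\theta_k,S_2\hat\theta_k\}.$$
In any plan, replace every occurrence of recipe 3 by the better of recipes 1 and 2. This requires no additional shutdown and does not increase the steady-state cost. If $q_0=3$, it strictly decreases the objective. Hence recipe 3 can be applied for the first time only when $[\hat\theta_k]_2\ge0$.

Until then, the unprojected update of $\tilde\theta=\theta-\hat\theta$ has the form
$$\tilde\theta^+=\tilde\theta-\mu_k(S_j\tilde\theta)S_j^\top,\qquad j\in\{1,2\}.$$
Since $\|S_j\|=1$ and $S_1S_2^\top\le0$, this update preserves the conditions
$$S_1\tilde\theta\ge0,\qquad S_2\tilde\theta\ge0,\qquad[\tilde\theta]_2\le\tfrac12,$$
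which hold initially. They imply $[\tilde\theta]_2\ge0$ and $|[\tilde\theta]_1|\le\alpha/(2c)\le\frac14$, so the projection is inactive. They also imply $S_j\tilde\theta\le2\alpha[\tilde\theta]_2\le\alpha$.

Consider a maximal run of steps with the same recipe $j$. Each step lowers $S_j\tilde\theta$ by $\mu_kS_j\tilde\theta$, and it lowers $[\tilde\theta]_2$ by $\alpha$ times this amount. The whole run therefore raises $[\hat\theta]_2$ by at most $\alpha^2$. At least $1/(4\alpha^2)=\alpha T/2$ runs must precede the first use of recipe 3, and each is followed by a shutdown.

If recipe 3 is used before time $T$, then $y_k\ge-\alpha/4$ gives $R_T\ge\alpha T/2-\alpha T/4$. Otherwise, $y_k=\alpha/4$ for $1\le k<T$. In both cases,
$$R_T\ge\alpha(T-1)/4\ge T^{2/3}/6.\qquad∎$$

### B. Auxiliary Results

#### 1) Proof of Lemma 1

By Assumption 1(b) and induction, $z_j\in\mathbb X_j$ and $\hat x_j\in\mathbb X_j$ for every $\theta\in\Theta$. All predicted state-input pairs thus lie in $\mathbb Z$. Hence $J$ is a finite composition of Lipschitz maps on bounded sets, which makes $\eta$ and $L_J$ finite. For the same reason, $J$ is uniformly Lipschitz in $\theta$.

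The shifted sequence is a plan, and both $x^+$ and $\hat x_1=f(x,u,\theta)$ lie in its first set $\mathbb X_1$. Assumption 1(e) gives
$$J(\hat x_1,\theta,\pi^+)\le J(x,\theta,\pi)-\ell(x,u)+\ell^{\rm s}(v_N,\theta).$$
Replacing $\hat x_1$ by $x^+$ increases the left-hand side by at most $L_J\|x^+-\hat x_1\|$. ∎

#### 2) Proof of Lemma 2

At each $q$, at most one term of $S(q)$ is nonzero. Hence $\|S(q)\|\le1$ and $S(r)=S_r$ on $\mathcal R$. The map $q\mapsto S(q)\theta$ is Lipschitz with constant $2m\cdot(1/m)=2$, and $\|y^+\|\le2$. This verifies (2) and Assumption 1(a)–(d), with $\ell^{\rm s}((q,a),\theta)=a+\varphi(S(q)\theta)$. Assumption 1(e) holds with equality.

The input sequences of plans are exactly those that obey the recipe and shutdown constraints and have $q_N=q_{N-1}$. Such a sequence is realized by $z_0=x$, $\mathbb X_0=\{x\}$, and, for $j\ge1$,
$$z_j=(q_{j-1},0),\qquad\mathbb X_j=\{q_{j-1}\}\times\{\|y\|\le2\}.$$
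Every terminal input $(r,0)$ with $r\in\mathcal R$ is therefore reachable, which gives the formula for $\underline\ell$.

For $N=1$, we have $J=a_0+\varphi(y)+\varphi(S_{q_0}\theta)$. This function is 1-Lipschitz in $x$ and has range at most $1+4+2$. ∎

#### 3) Proof of Lemma 3

For $m=1$, both claims are immediate with a uniform sign $b$. Let $m\ge7$.

*Existence of a good recipe.* Let $\chi_r(\theta)$ be the product of the entries of $2S_r\theta$. Every edge has two ends, so $\prod_r\chi_r(\theta)$ is a square. The number of vertices is odd. The factors therefore cannot all be negative, which proves (i).

*The distribution.* Let $\mathcal B_r$ be the set of sign vectors with $\chi_r=1$ and $\chi_{r'}=-1$ for all $r'\ne r$. The graph is connected by (8). Flipping the signs along a path changes $\chi$ exactly at its two endpoints.

Start from the all-ones vector, pair up the vertices other than $r$, and flip a path for each pair. This shows that $\mathcal B_r\ne\emptyset$. Flipping a fixed path from $r$ to $r'$ is a bijection from $\mathcal B_r$ to $\mathcal B_{r'}$. Let $b$ be uniform on $\bigcup_r\mathcal B_r$. Then $r^*$ is uniform on $\mathcal R$.

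*A large component remains.* After $t\le K$ inspections, delete all edges at the inspected vertices. At most $8K\le m^2/5$ edges are deleted.

Suppose that every remaining component had at most $m^2/2$ vertices. Summing (8) over the components would give more than $2m^2/5$ leaving edges. This is impossible, because only deleted edges are counted, each at most twice.

Thus a unique component $\mathcal U_t$ has more than $m^2/2$ vertices. These components are nested, and $\mathcal U_t$ contains no inspected vertex.

*The search cannot distinguish its vertices.* Let $\mathcal H_t$ be the record of the first $t$ inspections. Flipping a path inside $\mathcal U_t$ does not change this record. Given $\mathcal H_t$, all vertices of $\mathcal U_t$ therefore have the same probability $p_t$ of being $r^*$.

The next inspection, and hence $\mathcal U_{t+1}\subseteq\mathcal U_t$, is determined by $\mathcal H_t$. Consequently,
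$$p_t|\mathcal U_{t+1}|=\Pr(r^*\in\mathcal U_{t+1}\mid\mathcal H_t)=\mathbb E[p_{t+1}\mid\mathcal H_t]\,|\mathcal U_{t+1}|.$$
It follows that $\mathbb E[p_K]=p_0=1/m^2$, and so
$$\Pr(r^*\in\mathcal U_K)=\mathbb E\big[p_K|\mathcal U_K|\big]\ge\tfrac12.\qquad∎$$

#### 4) Proof of Proposition 1

Write $P=1+\sum_{i<M}\|\vartheta_{i+1}-\vartheta_i\|$ and $H=\sum_{i\le M}H_i(\vartheta_i)$.

*The case $\gamma\sqrt n>1$.* This is the usual Perceptron argument. We have $g_i^\top(\vartheta_i-\hat\theta^i)\ge\gamma(1-H_i(\vartheta_i))$. Since the projection is non-expansive,
$$\|\hat\theta^{i+1}-\vartheta_i\|^2\le\|\hat\theta^i-\vartheta_i\|^2-\gamma^2+2\gamma^2H_i(\vartheta_i).$$
Replacing $\vartheta_i$ by $\vartheta_{i+1}$ increases the left-hand side by at most $2\|\vartheta_{i+1}-\vartheta_i\|$. Summation gives $M\le2H+2P/\gamma^2$, as required.

*The case $\gamma\sqrt n\le1$.* We show that $Z_i:=\int e^{-F_i}$ decreases geometrically and then bound it from below.

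Each $U_i$ is convex and $\omega$-Lipschitz. Together with $\Lambda_i\ge0$, this implies $U_{i+1}\ge U_i$, and hence $F_{i+1}\ge F_i$. For every vector $p'$ with $\|p'\|\le\omega$,
$$\omega\|\zeta'-\zeta\|+\tfrac12\|\xi-\zeta'\|^2\ge p'^\top(\xi-\zeta)-\tfrac12\|p'\|^2. \tag{12}$$
Taking a sign vector for $p'$ gives $F_1(\xi)\ge\|\xi-\bar\theta/s\|_1-n/2$. All the densities thus have exponential tails, and
$$Z_1\le2^ne^{n/2}\le(2\pi)^{n/2}e^{n/2}. \tag{13}$$

*A set of constant probability.* Fix $i$. The function $\xi\mapsto12H_i(s\xi)$ is 1-Lipschitz and equals 12 at the projection of $c_i$ onto $\Theta/s$. Hence $\Lambda_i(c_i)\ge12$. Since $\Lambda_i$ is convex and 2-Lipschitz, there is a vector $\tilde g$ with
$$\|\tilde g\|\le2,\qquad\Lambda_i(\zeta)\ge12+\tilde g^\top(\zeta-c_i)\quad\forall\zeta. \tag{14}$$

We use the standard properties of the Moreau envelope. Its gradient $p(\xi):=\nabla F_i(\xi)$ is 1-Lipschitz. The minimizer in the definition of $F_i(\xi)$ is $\xi-p(\xi)$, and $p(\xi)$ is a subgradient of $U_i$ at that point. In particular, $\|p(\xi)\|\le\omega$ and
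$$U_i(\zeta)\ge F_i(\xi)+\tfrac12\|p(\xi)\|^2+p(\xi)^\top(\zeta-\xi)\quad\forall\zeta. \tag{15}$$

Let $\xi$ have density $e^{-F_i}/Z_i$. For every vector $v$, integration by parts gives
$$\mathbb E[(v^\top p(\xi))^2]=\mathbb E[v^\top\nabla p(\xi)v]\le\|v\|^2.$$
This step is valid because $p$ is bounded and Lipschitz and the density has exponential tails. Summing over a basis gives $\mathbb E\|p(\xi)\|^2\le n$. By Markov's inequality, each of the events $\tilde g^\top p(\xi)>8$ and $\|p(\xi)\|>4\sqrt n$ has probability at most $1/16$.

Every half-space containing the mean of a log-concave density has probability at least $1/e$ [20, Lemma 5.12]. Therefore, with probability at least $1/e-1/8>0.24$,
$$\tilde g^\top(\xi-c_i)\ge0,\qquad\tilde g^\top p(\xi)\le8,\qquad\|p(\xi)\|\le4\sqrt n. \tag{16}$$

*Geometric decrease.* Let $\xi$ satisfy (16). Then $p'=p(\xi)+\tilde g$ has norm at most $4\sqrt n+2\le\omega$. Add (12), (14), and (15). The terms in $\zeta$ on the right-hand side cancel, and minimizing the left-hand side over $\zeta,\zeta'$ gives
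$$F_{i+1}(\xi)\ge F_i(\xi)+12+\tilde g^\top(\xi-c_i)-\tilde g^\top p(\xi)-\tfrac12\|\tilde g\|^2\ge F_i(\xi)+2.$$
Since $F_{i+1}\ge F_i$ everywhere,
$$Z_{i+1}/Z_i\le1-0.24(1-e^{-2})\le e^{-1/5}. \tag{17}$$

*Comparison with the parameter path.* Follow the points $\vartheta_i/s$ in the recursion for $U_i$. This gives
$$U_{M+1}(\vartheta_M/s)\le\omega P/s+12H=72\sqrt nP/\gamma+12H=:Q.$$
Hence $F_{M+1}(\xi)\le Q+\frac12\|\xi-\vartheta_M/s\|^2$, and $Z_{M+1}\ge(2\pi)^{n/2}e^{-Q}$. Combining this with (13) and (17) yields $M\le5Q+5n/2$. Since $n\le\sqrt nP/\gamma$, we conclude that
$$M\le60H+363\sqrt nP/\gamma.\qquad∎$$

## References

[1] M. Degner, R. Soloperto, M. N. Zeilinger, J. Lygeros, and J. Köhler, "Adaptive economic model predictive control: Performance guarantees for nonlinear systems," arXiv:2412.13046, 2024.

[2] M. Degner, R. Soloperto, M. N. Zeilinger, J. Lygeros, and J. Köhler, "Adaptive economic model predictive control for linear systems with performance guarantees," arXiv:2403.18398, 2024.

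[3] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, vol. 103, 2019.

[4] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[5] L. Fagiano and A. R. Teel, "Generalized terminal state constraint for model predictive control," *Automatica*, vol. 49, 2013.

[6] M. A. Müller, D. Angeli, and F. Allgöwer, "On the performance of economic model predictive control with self-tuning terminal cost," *J. Process Control*, vol. 24, 2014.

[7] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021.

[8] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968, 2019.

[9] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," arXiv:1905.11877, 2019.

[10] Y. Li et al., "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

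[11] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Tracking the best hyperplane with a simple budget Perceptron," *Machine Learning*, vol. 69, 2007.

[12] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[13] X. Zhang, "Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs," arXiv:2610.26116, 2026.

[14] Y. Zhang, R. Zhu, and Q. Xie, "On the peril of (even a little) nonstationarity in satisficing regret minimization," arXiv:2603.18514, 2026.

[15] A. Urquhart, "Hard examples for resolution," *J. ACM*, vol. 34, 1987.

[16] L. Lovász, M. Naor, I. Newman, and A. Wigderson, "Search problems in the decision tree model," *SIAM J. Discrete Math.*, vol. 8, 1995.

[17] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[18] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Autom. Control*, vol. 27, 1982.

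[19] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.
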